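# No Monotone Markov Chain with Removable Columns Samples All $m\times n$ Contingency Tables Uniformly ($m,n\ge 3$)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem, posed by Kijima and Matsui, of whether their monotone Markov chain for $2\times n$ contingency tables has a counterpart for $m\times n$ tables. We give a negative answer for chains with a *removable pair*. This means two disjoint sets of columns, not covering the table, each of which can be frozen by discarding some values of the random number while a correct chain remains on the other columns. The Kijima–Matsui chain, the standard swap and heat-bath chains, and their restrictions to any connected graph of column pairs all have such a pair under their usual update functions.

For all $m,n\ge3$ we give margins for which no such chain with uniform stationary distribution is monotone with respect to *any* partial order having a greatest element. For long tables with a fixed common column sum and removable sets of bounded size, the same holds for almost all row proportions. It then holds for every distribution defined by a positive cell weight, except the hypergeometric distribution. That distribution has a monotone chain of this kind for all margins.

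## 1 Introduction

In this paper, we determine how far the monotone coupling from the past (CFTP) method of Kijima and Matsui [11] extends beyond two rows. We consider chains with a removable pair, a structural property defined in Section 3. For the uniform distribution, we show that such chains fail to be monotone for suitable margins at every size from $3\times3$ on. The partial order is arbitrary, except that it must have a greatest or a least element. It may depend on the margins and need not be efficiently computable. We also show that, for three or more rows, the hypergeometric distribution is the only distribution defined by a positive cell weight that admits such monotone chains for all margins.

Kijima and Matsui restricted the chain of Dyer and Greenhill [8] to consecutive pairs of columns and ordered tables by cumulative sums. This gave a perfect sampler with expected running time $O(n^3\ln N)$, where $N$ is the table sum. They named the existence of a monotone chain for $m\times n$ tables as a major open problem. Without a restriction on the chain, the problem has trivial solutions, which we recall in Section 2. Our restriction is satisfied by chains that update connected families of column sets, and by rules that slide along the columns and work for every table length.

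Much is known about sampling contingency tables. Diaconis and Gangolli [6] describe the basic swap chain. Cryan, Dyer, Goldberg, Jerrum and Martin [5] proved rapid mixing of the $2\times2$ heat-bath chain for a fixed number of rows, and Dyer [7] gave an exact sampler in that case. Göbel, Liu, Manurangsi and Pappik [10] convert rapid mixing into perfect sampling without CFTP. A recent preprint [14] gives an exact uniform sampler with expected polynomial running time for arbitrary margins. These results leave the question about monotone chains open. On the negative side, Fill and Machida [9] study which kernels on a *given* poset have monotone update functions. Nestoridi and Nguyen [13] prove limits on Markovian couplings for tables over $\mathbb Z/q\mathbb Z$. We know of no earlier result that excludes all partial orders for contingency tables.

Our proof starts from two known ideas. Monotone chains have increasing leading eigenfunctions (see Nacu [12]), and Perron–Frobenius theory constrains couplings (Burdzy and Kendall [2]). With three or more rows and equal column sums, the relevant eigenvalue is multiple. We show that this forces exact identities between conditional distributions, whatever the order is, and then that the identities are false.

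Section 2 reviews monotone CFTP, and Section 3 states the results. Section 4 derives the identities. Sections 5 and 6 prove the two nonexistence theorems, and Section 7 treats the hypergeometric distribution.

## 2 Review of Monotone Coupling From The Past

Let $\Xi$ be the set of nonnegative integer $m\times n$ matrices with positive row sums $r_1,\dots,r_m$ and positive column sums $s_1,\dots,s_n$, of total $N$. A *basic move* adds $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to a $2\times2$ submatrix. Basic moves connect any two tables with the same margins [6].

An *update function* $\phi$ describes a Markov chain by $X\mapsto\phi(X,\lambda)$, where the random number $\lambda$ is drawn independently of $X$. It is *monotone* with respect to a partial order $\succeq$ if $X\succeq Y$ implies $\phi(X,\lambda)\succeq\phi(Y,\lambda)$ for every $\lambda$.

**Theorem 2.1** (Propp and Wilson [15]) *Suppose that an ergodic finite chain has a monotone update function, and that the order has a greatest and a least element. Run the chain from these two elements with common random numbers, from times $-1,-2,-4,\dots$ to time $0$, reusing the random numbers, until the two results agree. This terminates with probability $1$, and the common result has exactly the stationary distribution.*

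Two monotone chains with uniform stationary distribution always exist.

- One ignores the current table and draws a fresh uniform one. This presupposes a sampler.
- The other lists $\Xi$ so that consecutive tables differ by at most three basic moves, which is possible because the cube of a connected graph has a Hamiltonian path [16]. It then steps forward or backward in the list, holding at the ends. This takes order $|\Xi|^2$ steps to mix.

A nonexistence theorem therefore needs a hypothesis on the chain.

## 3 Monotone Chains for $m\times n$ Contingency Tables

A *cell weight* $w:\mathbb Z_+\to(0,\infty)$ defines a distribution on $\Xi$ by
$$\pi_w(X)\propto\prod_{i,j}w(X[i,j]).$$
The weight $w\equiv1$ gives the uniform distribution. The weights
$$w(t)=w(0)\,\theta^t/t!\qquad(\theta>0)\tag{1}$$
give the hypergeometric distribution of Fisher's exact test.

Let $\phi$ be an update function with stationary distribution $\pi_w$. We call a set $A$ of columns *removable* if there is an event $\Lambda_A$ of positive probability, depending only on $\lambda$, such that the chain with $\lambda$ conditioned on $\Lambda_A$

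1. never changes the columns in $A$,
2. preserves $\pi_w$, and
3. can move between any two tables that agree on $A$, in finitely many steps.

A *removable pair* consists of two disjoint nonempty removable sets $A,B$ whose union is not the set of all columns. Nothing is assumed about the other values of $\lambda$. For the Kijima–Matsui chain with $n\ge3$, the sets $\{1\}$ and $\{n\}$ form a removable pair.

The following is our main result.

**Theorem 3.1** *Let $m,n\ge3$, and let $\rho$ be sufficiently large in terms of $n$. Put $s=\rho+m-3$ and take the margins*
$$s_1=\dots=s_n=s,\qquad (r_1,\dots,r_m)=(1,\dots,1,\ \rho,\ (n-1)s-1).\tag{2}$$
*No update function with uniform stationary distribution and a removable pair is monotone with respect to a partial order that has a greatest or a least element.*

The next theorem shows that the obstruction is typical for long tables with equal column sums. Let $\Delta=\{p\in(0,1)^m:\sum_ip_i=1\}$.

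**Theorem 3.2** *Fix $m\ge3$, $s\ge2$, $k\ge1$, and a cell weight $w$ that is not of the form (1) on $\{0,\dots,s\}$. There is a relatively closed null set $\mathcal E\subset\Delta$ with the following property. Let all column sums be $s$, and let the row sums satisfy $r/(ns)\to p\in\Delta\setminus\mathcal E$ as $n\to\infty$. For all sufficiently large $n$, let $\phi$ have stationary distribution $\pi_w$ and be monotone with respect to a partial order.*

*(a) If $\phi$ has a removable pair with $|A|,|B|\le k$, then the order has no greatest or least element.*

*(b) If all initial and final segments of at most $n/2$ columns are removable, then no two distinct tables are comparable.*

*For the uniform distribution, $\mathcal E$ can be taken to be the set of $p$ with two equal coordinates.*

The excluded weights are a true exception.

**Theorem 3.3** *For all $m\ge2$, $n\ge3$ and all margins, the hypergeometric distribution is stationary for an ergodic chain whose update function is monotone with respect to an order with greatest and least elements. All initial and final segments of at most $n-2$ columns are removable. If $s_1\ge\dots\ge s_n$, the expected coalescence time is $O(n^3\ln N)$ transitions.*

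Thus, for fixed $m\ge3$, Theorem 2.1 applies for all $n\ge 3$ and all margins to a chain for $\pi_w$ with removable first and last columns *if and only if* $w$ has the form (1).

We now describe two classes of chains with a removable pair.

A *sliding rule* selects a position uniformly and applies a fixed random map to $k<n$ consecutive columns. The map need not be reversible or treat the rows symmetrically. Suppose the same rule is irreducible and preserves $\pi_w$ on the tables obtained by deleting the first or the last column. Then $\{1\},\{n\}$ is a removable pair, directly from the definition.

A *window chain* has a family $\mathcal W$ of proper subsets of the columns, each of size at least two. We require $\mathcal W$ to be connected: however the columns are split into two nonempty parts, some window meets both. The random number selects each $W\in\mathcal W$ with positive probability. Given $W$, the update changes only the columns in $W$, preserves $\pi_w$, and connects all tables that agree outside $W$. Arbitrary further moves are allowed. The chains of [5, 6, 8, 11] are window chains when the column pair is selected by $\lambda$. They remain so when the pairs are restricted to any connected graph.

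**Lemma 3.4** *If all column sums are equal, a window chain with windows of size at most $k$ has a removable pair with $|A|,|B|<k$.*

**Proof:** Take a minimal connected subfamily of $\mathcal W$. It has at least two members. Starting from any member, we can list it so that each later window meets an earlier one.

Let $W$ be the last window of such a list, and let $A$ consist of its columns that lie in no earlier window. By minimality $A\neq\emptyset$, and by construction $A\ne W$. List the subfamily again, starting from $W$, and obtain $B$ in the same way. Then $B\cap W=\emptyset$. Hence $A$ and $B$ are disjoint, and both miss $W\setminus A$.

Let $\Lambda_A$ be the event that a window of the subfamily other than $W$ is selected. These windows form a connected family on the complement of $A$. Each can exchange any two of its columns, so together they can permute the columns outside $A$ arbitrarily. They can therefore perform any basic move outside $A$: bring its two columns into one window, make the move, and bring them back. Thus $A$ is removable, and likewise $B$. □

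## 4 Consequences of Monotonicity

In Sections 4–6, all column sums are equal, and probabilities refer to $\pi_w$. The update function is monotone with respect to $\succeq$ and has a removable pair $A,B$. We put
$$a=|A|,\qquad b=|B|,\qquad c=n-a-b\ge1.$$

For a set $J$ of columns, let $S_J(X)\in\mathbb Z^{m-1}$ be the sum of the columns in $J$ with the last row omitted. Let $E_J$ denote conditional expectation given the columns in $J$. Write $r'=(r_1,\dots,r_{m-1})$. A function $f$ is *increasing* if $X\succeq Y$ implies $f(X)\ge f(Y)$.

**Lemma 4.1** *If $J$ is removable and $f$ is increasing, then $E_Jf$ is increasing.*

**Proof:** Let $P$ be the transition operator conditioned on $\Lambda_J$. It preserves increasing functions. On each set of tables that agree on $J$, it is irreducible, and its stationary distribution is the conditional distribution of $\pi_w$. Hence $t^{-1}(P+\dots+P^t)f\to E_Jf$. □

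The columns are exchangeable, so for disjoint nonempty $J,J'$,
$$E_JS_{J'}=\frac{|J'|}{n-|J|}\,(r'-S_J).\tag{3}$$

Let $H$ be the space of functions of $S_A$ with mean zero, with the inner product of $L^2(\pi_w)$. The conditional distribution outside $J$ depends on the columns in $J$ only through $S_J$. Thus $Q=E_AE_B$ acts on $H$, where it is self-adjoint and positive semidefinite.

Let $L\subseteq H$ consist of the linear functions $\alpha\cdot(S_A-\mathrm E S_A)$. By (3), $Q$ acts on $L$ as multiplication by
$$\gamma=\frac{ab}{(n-a)(n-b)}.$$
We will verify the following in Sections 5 and 6.

**Condition 1** *All eigenvalues of $Q$ on the orthogonal complement of $L$ in $H$ are less than $\gamma$.*

Let $K\subseteq\mathbb R^{m-1}$ be the convex cone generated by the finitely many vectors $S_A(X)-S_A(Y)$ with $X\succeq Y$. Its dual cone is
$$K^*=\{\alpha:\ \alpha\cdot S_A\text{ is increasing}\}.$$

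**Lemma 4.2** *Under Condition 1, $K$ contains no line.*

**Proof:** For any function $f$ on $\Xi$, put $f_0=E_AE_Bf-\mathrm Ef\in H$. By Condition 1, $\gamma^{-t}Q^tf_0$ converges to the orthogonal projection of $f_0$ onto $L$. Call this limit $\Pi f$. The linear map $\Pi$ is onto $L$, since $\Pi f=\gamma f$ for $f\in L$. By Lemma 4.1, it preserves increasing functions.

Increasing functions span all functions on $\Xi$, because
$$\mathbf 1_{\{X=Y\}}=\mathbf 1_{\{X\succeq Y\}}-\mathbf 1_{\{X\succeq Y,\ X\ne Y\}}.$$
Hence the increasing functions in $L$ span $L$. So $K^*$ spans $\mathbb R^{m-1}$, and $K$ contains no line. □

It follows that $K$ is either $\{0\}$ or generated by its extreme rays. Each extreme ray contains a nonzero generator $d=S_A(X)-S_A(Y)$ with $X\succeq Y$.

Fix such a $d$. For $J\in\{A,B\}$, let $\sim_J$ be the equivalence relation on the values of $S_J$ generated by
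$$S_J(X)\sim_JS_J(Y)\quad\text{whenever } X\succeq Y\text{ and }S_J(X)-S_J(Y)\in\mathbb Rd.$$
Every class lies on a line parallel to $d$, and $u\sim_Au+d$ for some $u$. The next lemma is the key to both nonexistence theorems.

**Lemma 4.3** *Assume Condition 1. If $u\sim_Au'$ and $C$ is a union of classes of $\sim_B$, then*
$$\Pr(S_B\in C\mid S_A=u)=\Pr(S_B\in C\mid S_A=u').$$
*In particular, this holds when $C$ is the set of values on a line parallel to $d$. The same statements hold with $A$ and $B$ exchanged.*

**Proof:** Since $K$ is polyhedral, some $\alpha\in K^*$ vanishes on $K$ exactly along the ray of $d$. Put $g_A=\alpha\cdot S_A$ and $g_B=-\alpha\cdot S_B$.

By (3) and Lemma 4.1, $-\alpha'\cdot S_B$ is increasing for every $\alpha'\in K^*$. By duality, $S_B(Y)-S_B(X)\in K$ whenever $X\succeq Y$. Thus, for $J\in\{A,B\}$ and $X\succeq Y$,
$$g_J(X)\ge g_J(Y),\quad\text{with equality exactly when }S_J(X)-S_J(Y)\in\mathbb Rd.$$

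Let $F=\mathbf 1_{\{S_B\in C\}}$. On each comparable pair, either $g_B$ increases strictly or $F$ takes equal values. As $\Xi$ is finite, both functions $g_B\pm\varepsilon F$ are increasing for small $\varepsilon>0$. By Lemma 4.1 and (3), both functions
$$\frac b{n-a}\,g_A\pm\varepsilon E_AF$$
are increasing. If $X\succeq Y$ and $g_A(X)=g_A(Y)$, this forces $E_AF(X)=E_AF(Y)$. Such pairs generate $\sim_A$, which proves the identity. The argument with $A$ and $B$ exchanged is the same. □

## 5 Tables of Every Size

In this section, the distribution is uniform and the margins are (2), with $\rho\ge2$.

Let $\Xi^0$ be the set of nonnegative integer $(m-1)\times n$ arrays with row sums $r'=(1,\dots,1,\rho)$. These arrays contain $s+1$ units. Deleting the last row therefore identifies $\Xi$ with $\Xi^0$ minus the $n$ arrays that have all their units in one column. In a uniform element of $\Xi^0$, the rows are independent uniform compositions into $n$ nonnegative parts.

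**Lemma 5.1** *If $\rho$ is sufficiently large in terms of $n$, then Condition 1 holds.*

**Proof:** We first find the eigenvalues of $E_AE_B$ on functions of $S_A$ for $\Xi^0$. Consider one row, with sum $t$. If it has $u$ units in $A$, its number of units in $B$ is beta-binomial, with $j$th factorial moment
$$(t-u)(t-u-1)\cdots(t-u-j+1)\prod_{i=0}^{j-1}\frac{b+i}{b+c+i}.$$
A symmetric formula holds with $A$ and $B$ exchanged. So the operator for this row is triangular on polynomials, with eigenvalues
$$\gamma_j=\prod_{i=0}^{j-1}\frac{(a+i)(b+i)}{(a+c+i)(b+c+i)}\qquad(0\le j\le t).$$
These decrease strictly, and $\gamma_0=1$, $\gamma_1=\gamma$. The operator for $\Xi^0$ is the tensor product over the $m-1$ rows. Its $(m+1)$st largest eigenvalue is therefore at most $\max\{\gamma^2,\gamma_2\}$. This bound is less than $\gamma$ and does not depend on $\rho$.

Next we pass to $\Xi$. Let $Z(u,v)$ count the tables with $(S_A,S_B)=(u,v)$, and let $Z_A(u)$ and $Z_B(v)$ be its marginals. The nonzero eigenvalues of $E_AE_B$ on functions of $S_A$ are the squared nonzero singular values of the matrix
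$$M(u,v)=\frac{Z(u,v)}{\sqrt{Z_A(u)Z_B(v)}},$$
where $0/0=0$. Use a superscript $0$ for the same quantities in $\Xi^0$.

The $n$ deleted arrays have $(S_A,S_B)\in\{(r',0),(0,r'),(0,0)\}$. We have $Z_A^0(0),Z_B^0(0)\ge\rho+1$. Also $Z^0_A(r')\ge\rho+1$ if $a\ge2$, while $Z_A(r')=0$ if $a=1$; the same holds for $B$. Consequently
$$M=D_A(M^0-R)D_B,\qquad \|R\|\le\frac n{\sqrt{\rho+1}},\qquad \|D_A\|,\|D_B\|\le\Big(1-\frac n{\rho+1}\Big)^{-1/2}.$$
Here $R$ accounts for the deleted arrays, and $D_J$ is diagonal with entries $\sqrt{Z_J^0/Z_J}$, or $0$ where $Z_J=0$.

Thus the $(m+1)$st singular value of $M$ is less than $\sqrt\gamma$ for large $\rho$. One threshold works for all $a,b$ with the given $n$. The values of $S_A$ include $0$ and all unit vectors, so $\dim L=m-1$. The constants and $L$ account for $m$ eigenvalues that are at least $\gamma$. All other eigenvalues are therefore less than $\gamma$. □

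**Lemma 5.2** *Under Condition 1, every extreme ray of $K$ lies in the hyperplane $d_1+\dots+d_{m-2}=0$.*

**Proof:** Take $d=u'-u$ on the ray, with $u\sim_Au'$. The first $m-2$ coordinates of $u$ and $u'$ are $0$ or $1$.

Suppose $d_i=1$ with $i\le m-2$. Given $S_A=u'$, coordinate $i$ of $S_B$ is zero. Given $S_A=u$, the unit vector $e_i$ is a possible value of $S_B$: put the unit of row $i$ in $B$, and all other remaining units outside $A\cup B$. By Lemma 4.3,
$$\text{the class of }e_i\text{ under }\sim_B\text{ contains another value.}\tag{4}$$

If also $d_{i'}=1$ for another $i'\le m-2$, then $e_i$ is the only value on its line, contradicting (4). Hence at most one of $d_1,\dots,d_{m-2}$ equals $1$. Exchanging $u$ and $u'$ shows that at most one equals $-1$.

Suppose the lemma fails. After renumbering rows and possibly exchanging $u$ and $u'$, we have $d=(1,0,\dots,0,-h)$ for an integer $h$. Write $\langle\epsilon,x\rangle=(\epsilon,0,\dots,0,x)$. By (4), $0\le h\le\rho$ and
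$$\langle1,0\rangle\sim_B\langle0,h\rangle.\tag{5}$$
When we condition on a value of $S_A$ or $S_B$ other than $0$ and $r'$, no deleted array is involved, so the rows are independent. We distinguish two cases.

1. Suppose $h=0$. Let $y_t=t^{m-3}\binom{\rho+t-1}{\rho}$ be the number of ways to fill rows $2,\dots,m-1$ in $t$ columns. Consider the event that these rows have no unit in $A$. It says that $S_A$ lies on the line $\mathbb Rd$. Its probabilities given $S_B=\langle1,0\rangle$ and given $S_B=0$ are, respectively,
$$\frac{y_c}{y_{a+c}}\qquad\text{and}\qquad\frac{(a+c)y_c-c}{(a+c)y_{a+c}-(a+c)}.$$
By (5) and Lemma 4.3 they are equal, which gives $y_c/y_{a+c}=c/(a+c)$. But $\rho\ge2$ implies
$$\frac{y_c}{y_{a+c}}\le\prod_{i=0}^{\rho-1}\frac{c+i}{a+c+i}<\frac c{a+c}.$$

2. Suppose $h\ge1$. Given $S_B=\langle0,h\rangle$, every value $S_A=\langle1,j\rangle$ with $0\le j\le\rho-h$ is possible. Given $S_B=\langle1,0\rangle$, none is. By (5) and Lemma 4.3,
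$$\langle1,j\rangle\sim_A\langle0,j+h\rangle\qquad(0\le j\le\rho-h).$$
The value $0$ of $S_B$ is the only value on its line, so it has the same conditional probability given either member of each of these pairs. A uniform composition of $t$ over the columns outside $A$ avoids $B$ with probability
$$g(t)=\prod_{i=0}^{t-1}\frac{c+i}{b+c+i}.$$
Hence
$$g(1)^{m-3}g(\rho-j)=g(1)^{m-2}g(\rho-j-h)\qquad(0\le j\le\rho-h).$$
Taking $j=\rho-h$ gives $g(h)=g(1)$, so $h=1$. Taking $j=\rho-2$ then gives $g(2)=g(1)^2$. This is false, since $(c+1)/(b+c+1)>c/(b+c)$.

Both cases are contradictory. □

**Proof of Theorem 3.1:** By Lemmas 5.1, 4.2 and 5.2, the cone $K$ lies in the hyperplane $d_1+\dots+d_{m-2}=0$. Thus comparable tables have the same number of units of the first $m-2$ rows in $A$. This number is not constant on $\Xi$. So no table is comparable with all tables. □

## 6 Typical Margins

Now $m,s,k,w$ are fixed and $n\to\infty$. For $z\in(0,\infty)^m$ with $z_m=1$, define a distribution on columns $x$ of sum $s$ by
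$$\nu_z(x)\propto\prod_{i=1}^m w(x_i)z_i^{x_i}.$$
The map from $z$ to the mean of $\nu_z$ is a diffeomorphism onto $s\Delta$, by the mean parametrization of exponential families [1]. Let $z(p)$ correspond to the mean $sp$.

Put $G_t(\zeta)=\sum_{h=0}^tw(h)w(t-h)\zeta^h$. Let $\mathcal E$ consist of those $p$ for which some ratio $\zeta=z_i(p)/z_j(p)$, with $i\ne j$, satisfies
$$(1+\zeta)G_t'(\zeta)=t\,G_t(\zeta)\qquad(t=2,\dots,s).\tag{6}$$

**Lemma 6.1** *If $w$ is not of the form (1) on $\{0,\dots,s\}$, then $\mathcal E$ is a relatively closed null set. If $w\equiv1$, every $p\in\mathcal E$ has two equal coordinates.*

**Proof:** If (6) has infinitely many solutions, its equations are polynomial identities. Each $G_t$ is then a multiple of $(1+\zeta)^t$. Comparing the two leading coefficients gives $w(t-1)w(1)=t\,w(t)w(0)$, which implies (1). Otherwise there are finitely many solutions, and $\mathcal E$ is the diffeomorphic image of finitely many hyperplanes in the coordinates $\ln z_i$.

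For $w\equiv1$, the equation with $t=2$ gives $\zeta=1$. By symmetry, $z_i=z_j$ implies $p_i=p_j$. □

We again omit the last coordinate of a column. Let $\nu=\nu_{z(p)}$, with mean $\mu$ and positive definite covariance matrix $\Gamma$. Write $\nu^{*t}$ for the $t$-fold convolution.

The next lemma is an equivalence-of-ensembles estimate. Similar two-site spectral estimates are used by Carlen, Carvalho and Loss [4] and by Caputo [3].

**Lemma 6.2** *For fixed $a,b$, there are distributions $\hat\nu_n$, not depending on $u$, such that*
$$\Pr(S_B=v\mid S_A=u)=\hat\nu_n(v)-\frac1n\,\nu^{*b}(v)\,(u-a\mu)\cdot\Gamma^{-1}(v-b\mu)+o(1/n),\tag{7}$$
*and $\hat\nu_n\to\nu^{*b}$. Moreover, Condition 1 holds for large $n$.*

**Proof:** Let $\nu_n$ be the member of the family with mean $\mu_n=r'/n$, so that $\nu_n\to\nu$. The distribution $\pi_w$ is that of $n$ independent $\nu_n$-columns conditioned on their sum. Put $\bar u=u-a\mu_n$ and $\bar v=v-b\mu_n$. Then
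$$\Pr(S_A=u,S_B=v)\propto\nu_n^{*a}(u)\,\nu_n^{*b}(v)\,\nu_n^{*c}(c\mu_n-\bar u-\bar v).$$

Let $\chi_n$ be the characteristic function of $\nu_n$ centered at its mean. By Fourier inversion, when $c\mu_n-y$ is an integer vector, $\nu_n^{*c}(c\mu_n-y)$ is proportional to
$$\int_{\sqrt n\,[-\pi,\pi]^{m-1}}\chi_n(\xi/\sqrt n)^c\,e^{i\xi\cdot y/\sqrt n}\,d\xi.$$
The probabilities that $\nu_n$ gives to $0$ and to the unit vectors are bounded below. So the first factor is dominated by a fixed Gaussian function, and it converges pointwise to $e^{-\xi\cdot\Gamma\xi/2}$.

Expand the second factor to second order. By dominated convergence, the integral divided by its value at $y=0$ is
$$1+\eta_n\cdot y-\frac{y\cdot\Gamma^{-1}y}{2n}+o(1/n)=\exp\Big(\eta_n\cdot y-\frac{y\cdot\Gamma^{-1}y}{2n}+o(1/n)\Big),$$
uniformly for bounded $y$, where $\eta_n=o(n^{-1/2})$ is real.

Substitute $y=\bar u+\bar v$. As a function of $v$, the conditional probability is proportional to
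$$\hat\nu_n(v)\big(1-\bar u\cdot\Gamma^{-1}\bar v/n+o(1/n)\big),$$
where the distribution $\hat\nu_n$ does not depend on $u$ and tends to $\nu^{*b}$. The sum over $v$ is $1+o(1/n)$, because $\sum_v\hat\nu_n(v)\bar v\to0$. This proves (7).

Now let $F\in H$ have norm one and be orthogonal to $L$. The distribution of $S_A$ converges to $\nu^{*a}$, which is positive on all possible values. Hence, uniformly in $F$, the values of $F$ are bounded and
$$\sum_u\nu^{*a}(u)F(u)(u-a\mu)=o(1).$$
By (7) with $A$ and $B$ exchanged, $E_BF$ is constant up to $o(1/n)$. Its mean is zero, so
$$\langle F,QF\rangle=\|E_BF\|^2=o(n^{-2}).$$
Since $\gamma\ge n^{-2}$, Condition 1 follows. □

**Lemma 6.3** *Let $p\notin\mathcal E$. There are no nonzero $d,\beta\in\mathbb R^{m-1}$ such that*
$$\sum_{x\in\ell}\nu(x)\,\beta\cdot(x-\mu)=0\quad\text{for every line }\ell\text{ parallel to }d.\tag{8}$$

**Proof:** Suppose (8) holds. Restore the last coordinates, with $d_m=-\sum_{i<m}d_i$ and $\beta_m=0$. The vector $\beta$ is not constant. Subtracting a constant from its coordinates, we may assume $\beta\cdot\mu=0$ and $\beta\ne0$. If the column $se_l$ is the only column on its line, then (8) gives $\beta_l=0$.

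1. Suppose $d$ has at least three nonzero coordinates. After a change of sign, it has two positive coordinates, and $d_i<0$ for some $i$. For every $l\ne i$, moving from $se_l$ in either direction along $d$ makes a coordinate negative. Hence $\beta_l=0$ for $l\ne i$. Then $\beta\cdot\mu=0$ gives $\beta=0$, a contradiction.

2. Suppose $d$ is a multiple of $e_i-e_j$. In the same way, $\beta_l=0$ for $l\ne i,j$. Fix such an $l$, which exists because $m\ge3$. Apply (8) to the line with $x_i+x_j=t$ and $x_l=s-t$. With $\zeta=z_i/z_j$, we get
$$\sum_{h=0}^tw(h)w(t-h)\zeta^h\big(\beta_ih+\beta_j(t-h)\big)=0\qquad(1\le t\le s).$$
The case $t=1$ gives $\beta_j=-\zeta\beta_i$, so $\beta_i\ne0$. The remaining cases become (6), contradicting $p\notin\mathcal E$. □

**Proof of Theorem 3.2:** We claim that $K=\{0\}$ for all large $n$, whenever $a,b\le k$. Suppose this fails for infinitely many $n$. By Lemmas 6.2 and 4.3, there are $u$ and $d\ne0$ such that every line parallel to $d$ has the same probability for $S_B$ given $S_A=u$ as given $S_A=u+d$.

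There are finitely many choices of $(a,b,u,d)$, so we pass to a subsequence on which they are constant. Put $\beta=\Gamma^{-1}d$. Subtract the two instances of (7), sum over a line, multiply by $n$, and take the limit. This gives
$$\sum_{v\in\ell}\nu^{*b}(v)\,\beta\cdot(v-b\mu)=0\quad\text{for every line }\ell\text{ parallel to }d.$$
For $\xi\perp d$, the function $e^{\xi\cdot v}$ is constant on these lines. Therefore
$$0=\sum_v\nu^{*b}(v)\,\beta\cdot(v-b\mu)e^{\xi\cdot v}
=b\Big(\sum_x\nu(x)e^{\xi\cdot x}\Big)^{b-1}\sum_x\nu(x)\,\beta\cdot(x-\mu)e^{\xi\cdot x}.$$
The exponentials belonging to distinct lines are linearly independent as functions of $\xi\in d^\perp$. So (8) holds, contradicting Lemma 6.3. This proves the claim.

Comparable tables thus have the same $S_A$. Since $S_A$ is not constant, (a) follows.

For (b), apply the claim to $\{1\},\{n\}$ in both orders. Every linear function of $S_{\{1\}}$ or of $S_{\{n\}}$ is increasing, and so is its negative. By Lemma 4.1 and (3), the same holds for $S_J$ whenever $J$ is an initial or final segment of at most $n/2$ columns. Comparable tables therefore have the same cumulative column vectors, and so are equal. The assertions about $\mathcal E$ are Lemma 6.1. □

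## 7 Monotone Chain for the Hypergeometric Distribution

The chain in this section adapts the known monotonicity of adjacent card shuffles in the Bruhat order (see Wilson [17]). The hypergeometric distribution is easy to sample directly; we include the chain to complete the characterization. The margins are now arbitrary.

Define
$$f_X(i,j)=\sum_{i'\le i,\ j'\le j}X[i',j'],\qquad X\succeq Y\iff f_X\ge f_Y.$$
Let $R_i$ and $T_j$ be the cumulative row and column sums. Every table satisfies
$$\max\{0,R_i+T_j-N\}\le f_X(i,j)\le\min\{R_i,T_j\}.$$
The north-west corner table $X_U$ attains all the upper bounds, and the north-east corner table $X_L$ attains all the lower bounds.

The random number selects $j\in\{1,\dots,n-1\}$ and an $s_j$-element subset $U$ of $\{1,\dots,s_j+s_{j+1}\}$, both uniformly. List the units of columns $j$ and $j+1$ in order of their rows. Put those whose positions lie in $U$ into column $j$, and the rest into column $j+1$.

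**Proof of Theorem 3.3:** Suppose row $i$ has $t_i$ units in the two columns. The new column $j$ equals $x$ with probability proportional to $\prod_i\binom{t_i}{x_i}$. The update is thus the heat-bath update for the hypergeometric distribution, so it is reversible and has positive holding probability.

Put $\kappa(t)=|U\cap\{1,\dots,t\}|$. Only the values $f_X(i,j)$ change, and they become
$$f_X(i,j-1)+\kappa\big(f_X(i,j+1)-f_X(i,j-1)\big).\tag{9}$$
The increments of $\kappa$ are $0$ or $1$. Hence (9) is nondecreasing in both $f_X(i,j-1)$ and $f_X(i,j+1)$, and the update function is monotone.

Updates with $U=\{1,\dots,s_j\}$ never decrease $f_X$. Apply them until none changes the table. For each $i$, the column totals $x_j$ of the first $i$ rows then satisfy $x_j=s_j$ or $x_{j+1}=0$ for every $j<n$. As the column sums are positive, the table is $X_U$. By reversibility, the chain is irreducible. This argument applies to every interval of columns, even with zero row sums, so the stated segments are removable.

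Finally, suppose $s_1\ge\dots\ge s_n$, and put $q_j=s_j/(s_j+s_{j+1})\ge1/2$. Run the chains from $X_U$ and $X_L$ with common random numbers. For fixed $i$, let $\delta_t(j)$ be the expected difference of their values $f(i,j)$ at time $t$. Since $\mathrm E\kappa(t)=q_jt$, (9) gives
$$\delta_{t+1}(j)=\frac{n-2}{n-1}\,\delta_t(j)+\frac{(1-q_j)\delta_t(j-1)+q_j\delta_t(j+1)}{n-1},$$
with $\delta_t(0)=\delta_t(n)=0$. The function $\psi(j)=n^2-j^2$ satisfies
$$(1-q_j)\psi(j-1)+q_j\psi(j+1)\le\psi(j)-1\le(1-n^{-2})\psi(j).$$
By induction, $\delta_t(j)\le N\psi(j)e^{-t/n^3}$. The differences are nonnegative integers, and $m,n\le N$. Summing over $i$ and $j$, the two chains differ at time $t$ with probability at most $N^5e^{-t/n^3}$. The expected coalescence time is therefore $O(n^3\ln N)$. □

## 8 Discussions

We showed that monotone CFTP with a removable pair cannot cover all margins for uniform tables once there are three rows and three columns. Changing the order, the update function within the windows, or the graph of column pairs does not help. Neither does sorting the columns, since our column sums are equal. By transposition, the results also apply to removable rows. In particular, they apply to chains that select a pair of rows and resample it with the Kijima–Matsui algorithm.

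Monotonicity entered only through Lemma 4.1. The theorems therefore remain true if the restricted chains are merely stochastically monotone, meaning that they preserve increasing functions.

The problem of Kijima and Matsui is settled here only for chains with a removable pair, and Section 2 shows that some hypothesis is necessary. Update functions whose random number does not determine which columns are spared may lack such a pair. Whether a local, rapidly mixing monotone chain exists outside our class remains open. Our proofs also use equal column sums, so a classification of all the margins that admit monotone chains remains open as well.
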